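# A phase transition in the complex error estimator for circular regression with error-in-covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex error estimator of Woolsey and Huang corrects a circular regression for normal measurement error by adding imaginary noise to the covariate and averaging the resulting local linear fits. Its justification requires the fit to be an entire function of the covariate data, which it is not. This study determines what the estimator converges to. With error variance $\sigma^2$ and bandwidth $a\sigma/\sqrt{\log n}$, it is consistent when $a\ge\sqrt2$. When $1/\sqrt2<a<\sqrt2$, it converges to the marginal mean direction of the response, although the deconvoluting kernel estimator is consistent for every $a>1$. One formula describes both regimes and the critical window between them, for any diverging, at most polynomial number of Monte Carlo draws. Averaging $n^\omega$ draws before fitting, with $0\le\omega\le1$, moves the threshold to $\sqrt{2/(1+\omega)}$. A single reweighted draw is enough for every $a>1$.

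**Keywords:** Bandwidth selection; complex error; deconvolution; measurement error; random energy model.

## 1. Introduction

Directions of wind or of animal movement are often regressed on covariates that are recorded with error. Di Marzio et al. (2013) developed local polynomial regression for such circular responses. Di Marzio et al. (2023), Nguyen and Pham Ngoc (2025), and Woolsey and Huang (2025a) allowed for covariate error, mainly through the deconvoluting kernels of Stefanski and Carroll (1990) and Delaigle et al. (2009).

Woolsey and Huang (2025a) also proposed a *complex error estimator*, which performed best among the corrected estimators in their harder simulation setting. One adds imaginary normal noise to the observed covariate, computes the usual local linear fit, and averages over many draws. The idea goes back to Stefanski (1989), and Stefanski and Cook (1995) connected it to simulation-extrapolation. For an entire function of moderate growth, the imaginary noise cancels normal measurement error exactly in expectation. Woolsey and Huang (2025b) pursue the idea for non-normal errors.

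A local linear fit, however, is a ratio and has poles. Novick and Stefanski (2002) and Song et al. (2021) avoid averaging a ratio by working with a score or a least squares criterion. The only analysis of the averaged ratio that we know of is that of Woolsey and Huang (2025a, Appendix E), which assumes that the normalized weights are entire. We therefore ask: what does the complex error estimator estimate once its poles are taken into account?

It estimates a mixture of the conditional and marginal means of $(\sin\Theta,\cos\Theta)$, and the mixing weight changes abruptly with the bandwidth. In particular, it is inconsistent on part of the bandwidth range covered by Theorems 4.1 and 4.2 of Woolsey and Huang (2025a).

Section 2 defines the estimators and Section 3 states the results. Section 4 draws the consequences for bandwidth selection, and Section 5 discusses limitations. Proofs are in the appendices.

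## 2. Circular-linear regression with complex errors

### 2.1 The model

Let $(\Theta_j,X_j)$, $j=1,\dots,n$, be independent copies of $(\Theta,X)$, where $\Theta$ is an angle and $X$ has density $f_X$. We observe $\Theta_j$ and $W_j=X_j+U_j$. The $U_j$ are independent $N(0,\sigma^2)$ errors, independent of everything else, with $\sigma>0$ known. The target is $m(x)=\operatorname{atan2}[m_1(x),m_2(x)]$ at a fixed $x$, where
$$m_1(x)=\mathbb E(\sin\Theta\mid X=x),\qquad m_2(x)=\mathbb E(\cos\Theta\mid X=x).$$
Write $\bar m_1=\mathbb E\sin\Theta$ and $\bar m_2=\mathbb E\cos\Theta$. When these are not both zero, $\bar m=\operatorname{atan2}[\bar m_1,\bar m_2]$ is the marginal mean direction. Angles are compared modulo $2\pi$.

### 2.2 The complex error estimator

Let $K$ be a kernel and $h$ a bandwidth. For $b=1,\dots,B$, generate independent standard normal $Z_{j,b}$ and set $u_{j,b}=(W_j+i\sigma Z_{j,b}-x)/h$. For real responses $Y_j$, form the five sums
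$$S_{k,b}=\sum_{j=1}^nu_{j,b}^kK(u_{j,b})\quad(k=0,1,2),\qquad T_{k,b}=\sum_{j=1}^nY_ju_{j,b}^kK(u_{j,b})\quad(k=0,1),\tag{1}$$
and the local linear fit
$$F_b=\frac{S_{2,b}T_{0,b}-S_{1,b}T_{1,b}}{S_{0,b}S_{2,b}-S_{1,b}^2}.\tag{2}$$
Let $\hat g_{1,\rm CE}(x)$ and $\hat g_{2,\rm CE}(x)$ be $B^{-1}\sum_b\operatorname{Re}F_b$ with $Y=\sin\Theta$ and $Y=\cos\Theta$, respectively. The complex error estimator is $\hat m_{\rm CE}(x)=\operatorname{atan2}[\hat g_{1,\rm CE}(x),\hat g_{2,\rm CE}(x)]$.

No kernel makes the weights in (2) entire. The weights sum to one and their inner product with $(u_{1,b},\dots,u_{n,b})$ is zero. These two identities cannot both extend to a point where all $u_{j,b}$ are equal and nonzero.

### 2.3 Three related estimators

Each of the following estimators modifies the five sums, applies (2) once for each response, and then applies atan2.

- The *deconvoluting kernel estimator* $\hat m_{\rm DK}(x)$ uses the conditional expectations of the sums given the data. Woolsey and Huang (2025a, Appendix E.2) show that these are the usual deconvoluting kernel sums.
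- The *pooled estimator* $\hat m_{\rm P}(x)$ averages the real parts of the sums over $b$. This is the Monte Carlo corrected score method of Novick and Stefanski (2002) applied to local least squares.
- The *reweighted estimator* $\hat m_{\rm RW}(x)$, proposed here, uses importance sampling with one draw per observation. With $\tau=\sigma/h$, generate $Z_j\sim N(0,\tau^2)$, multiply the $j$th term of each sum by the likelihood ratio $\tau\exp\{-(1-\tau^{-2})Z_j^2/2\}$, and take real parts.

## 3. Asymptotic analysis

### 3.1 Conditions and notations

The following conditions are assumed throughout.

**Condition K.** $K(u)=(2\pi)^{-1}\int_{-1}^1e^{-itu}\phi_K(t)\,dt$, where $\phi_K$ is real, even and infinitely differentiable on $[-1,1]$. It satisfies $\phi_K(0)=1$ and $\mu_2=-\phi_K''(0)>0$, and has a zero of exact order $\kappa\ge3$ at $1$.

**Condition R.** The density $f_X$ is bounded. The functions $f_X,m_1,m_2$ are twice continuously differentiable near $x$, with $f_X(x)>0$ and $m_1^2(x)+m_2^2(x)>0$.

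**Condition H.** $h\to0$, $\limsup\sigma^2/(h^2\log n)<2$, and $B$ is at most a fixed power of $n$.

Put $c_K=|\phi_K^{(\kappa)}(1)|/(2\pi)$. The kernel used by Woolsey and Huang has $\phi_K(t)=(1-t^2)^3$, so $\kappa=3$ and $c_K=24/\pi$. Define
$$\lambda_n=\frac{\sqrt{2n}\,h\,f_X(x)}{c_K}\left(\frac{2\sigma^2}{h^2}\right)^{\kappa+1}\exp\left(-\frac{\sigma^2}{h^2}\right).$$
For independent standard complex normal variables $A_+$ and $A_-$, let
$$\Psi(\lambda)=\mathbb P\left(\lambda\left|\frac1{A_+}+\frac1{A_-}\right|>4\right).$$
This function is continuous and increases strictly from $\Psi(0)=0$ to $\Psi(\infty)=1$. Finally, the bias coefficient of the error-free local linear estimator is
$$\mathcal B(x)=\frac{\mu_2}{2}\,\frac{m_1''(x)m_2(x)-m_1(x)m_2''(x)}{m_1^2(x)+m_2^2(x)}.$$

### 3.2 Asymptotic results

**Theorem 3.1.** *If $B\to\infty$, then, for $\ell=1,2$,*
$$\hat g_{\ell,\rm CE}(x)=\Psi(\lambda_n)\,m_\ell(x)+\{1-\Psi(\lambda_n)\}\,\bar m_\ell+o_p(1).\tag{3}$$
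*Consequently:*

*(i) if $\lambda_n\to0$ and $\bar m$ is defined, then $\hat m_{\rm CE}(x)\to\bar m$ in probability;*

*(ii) if $\mathbb E\sin\{\Theta-m(x)\}\ne0$, then $\hat m_{\rm CE}(x)$ is consistent if and only if $\lambda_n\to\infty$.*

The limit in (3) does not involve $B$. It is also nonrandom, so the failure does not show up asymptotically as Monte Carlo instability. Since $\lambda_n$ is proportional to $f_X(x)$, the signal is lost first where the design is sparse.

**Theorem 3.2.** *If $h\ge\sigma\sqrt{2/\log n}$, then, whether or not $B\to\infty$, the estimator $\hat m_{\rm CE}(x)$ satisfies*
$$\hat m_\cdot(x)-m(x)=h^2\mathcal B(x)+o_p(h^2).\tag{4}$$

Thus, on the consistent side of the transition, the leading error is that of the error-free estimator. The next result shows how the threshold depends on the way the imaginary noise is used.

**Theorem 3.3.** *Let $h=a\sigma/\sqrt{\log n}$ with $a>1$.*

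*(i) Both $\hat m_{\rm DK}(x)$ and $\hat m_{\rm RW}(x)$ satisfy (4).*

*(ii) Let $B=n^{\omega+o(1)}$ with $\omega\ge0$. If $a^2>2/(1+\omega)$, then $\hat m_{\rm P}(x)$ satisfies (4). If $a^2<2/(1+\omega)$ and $\mathbb E\sin\{\Theta-m(x)\}\ne0$, then $\hat m_{\rm P}(x)$ is inconsistent.*

The statement about $\hat m_{\rm DK}(x)$ is essentially known (Delaigle et al., 2009; Woolsey and Huang, 2025a) and is included for comparison.

### 3.3 The source of the transition

Informally, $K$ grows exponentially in the imaginary direction, so the sums in (1) resemble $\sum_j\exp\{\tau(Z_j-iU_j/\sigma)\}$. This is a random energy model with complex weights (Derrida, 1991; Derrida et al., 1993), and $a=\sqrt2$ corresponds to the point where its three phases meet. Kabluchko and Klimovsky (2014, Theorems 2.16, 2.19 and 2.20) found the normal and stable limits of such sums. Lemma B.1 below is a vector version of their results.

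Limit laws alone do not determine an average of ratios, because rare draws near a pole could dominate it. The main technical step, Lemma C.1, controls those draws. Once this is done, the weight $\Psi$ comes from Cauchy's formula: the average of $y/(1+y)$ over a circle centered at zero is one if the circle encloses the pole, and zero if the pole lies outside.

## 4. Bandwidth selection

For $h=a\sigma/\sqrt{\log n}$, one has $\lambda_n\asymp n^{1/2-1/a^2}(\log n)^{\kappa+1/2}$. The results give the following comparison.

| Estimator | Draws per observation | Expansion (4) holds for |
|---|---|---|
| $\hat m_{\rm CE}$ | any power of $n$ | $a\ge\sqrt2$ |
| $\hat m_{\rm P}$ | $n^\omega$, $0\le\omega\le1$ | $a>\sqrt{2/(1+\omega)}$ |
| $\hat m_{\rm RW}$ | one | $a>1$ |
| $\hat m_{\rm DK}$ | none | $a>1$ |

Under (4), the cosine loss multiplied by $(\log n)^2$ tends in probability to $a^4\sigma^4\mathcal B^2(x)/2$. Suppose that $\mathcal B(x)$ and $\mathbb E\sin\{\Theta-m(x)\}$ are nonzero. Then the best limit for $\hat m_{\rm CE}$ over fixed $a>1/\sqrt2$ is four times the limit that $\hat m_{\rm RW}$ and $\hat m_{\rm DK}$ approach as $a\downarrow1$.

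Parts (iii) of Theorems 4.1 and 4.2 of Woolsey and Huang (2025a) assert vanishing bias and variance for $\hat m_{\rm CE}$ when $B/n$ has a positive limit and $nh\exp(-\sigma^2/h^2)\to\infty$. This includes $1<a<\sqrt2$, where the assertion fails.

Their simulation model with $X$ uniform on $(-5,5)$, $m(x)=2\arctan x$ and von Mises errors gives an example. There $\bar m_1=0$, and $\bar m_2$ is a positive multiple of $\tfrac25\arctan5-1<0$. For $1<a<\sqrt2$, the estimator therefore tends to $\pi$ at every $x\in(-5,5)$. At $x=0$ this is the direction opposite to the truth.

## 5. Discussion

Averaging local linear fits over imaginary noise removes measurement error only above a sharp bandwidth threshold. More simulation does not move that threshold, while reweighting the noise does. The proofs concerning the fits use only the boundedness of $Y$ and the smoothness of its regression function, so (3) also holds for bounded linear responses.

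The results are asymptotic, and no simulations are reported here. The polynomial factor in $\lambda_n$ is large, so they do not conflict with good performance at moderate sample sizes. They do not cover $B=\infty$, bandwidths with $a\le1/\sqrt2$, the Gaussian kernel, or local polynomials of higher order.

## Appendix A: Notations and preliminary results

Let $Y=\sin(\Theta-\theta_0)$ for a fixed $\theta_0$, which covers both $\sin\Theta$ and $\cos\Theta$. Write $r(x)=\mathbb E(Y\mid X=x)$, $\bar r=\mathbb EY$ and $\tau=\sigma/h$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Positive constants $c,C$ do not depend on $n$, and inequalities are asserted for large $n$. We omit $b$ when only one draw is involved.

Integrating by parts $\kappa+1$ times gives
$$|K(u)|\le\frac{Ce^{|\operatorname{Im}u|}}{(1+|u|)^{\kappa+1}},\qquad K(u)=\frac{\varepsilon c_Ke^{-iu}}{(-iu)^{\kappa+1}}\{1+o(1)\}\quad(\operatorname{Im}u\to\infty).\tag{A.1}$$
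Here $\varepsilon$ is a fixed sign, and the expansion is uniform in $\operatorname{Re}u$. Also $K(-u)=K(u)$. In particular, every summand in (1) is bounded by $Ce^{\tau|Z_j|}$.

Since $U+i\sigma Z$ is rotation invariant, the mean value property shows that the sums in (1) have the same expectations as their error-free versions. With $g=rf_X$, Taylor expansion and $\int u^2|K(u)|\,du<\infty$ give
$$\frac{\mathbb ET_0}{nh}=g(x)+\frac{h^2\mu_2}2g''(x)+o(h^2),\quad \frac{\mathbb ET_1}{nh}=h\mu_2g'(x)+o(h),\quad\frac{\mathbb ES_2}{nh}\to\mu_2f_X(x).\tag{A.2}$$
The first two formulas hold for $S_0,S_1$ with $f_X$ in place of $g$. Let $F^\circ$ be (2) evaluated at the expected sums. Then
$$F^\circ=r(x)+h^2\mu_2r''(x)/2+o(h^2).\tag{A.3}$$

**Lemma A.1.** *If five sums differ from the expectations of (1) by $o_p(nh^3)$, the resulting fit is $F^\circ+o_p(h^2)$. If both arguments of atan2 have this form, then (4) holds.*

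*Proof.* By (A.2), the fit is a smooth function of the sums divided by $nh$, near their limits. The second claim follows from (A.3) and a Taylor expansion of atan2. ∎

## Appendix B: Limit laws of the kernel sums

Let $N\to\infty$; later $N$ will be $n$ or $nB$. Define $L$ by $\mathbb P(Z>L)=1/N$, and assume $L/\tau\to\alpha\in(1,\infty)$. Set $\beta=\min(\alpha,2)$ and
$$z=\min(L,2\tau),\qquad s^2=\frac{Nc_K^2e^{2\tau^2}\Phi(L-2\tau)}{(\tau z)^{2\kappa+2}},\qquad q(y)=\frac{c_Ke^{\tau y}}{s(\tau z)^{\kappa+1}}.$$
The fluctuations of the sums come from $Z_j$ near $\pm z$, and $s$ is their scale.

### B.1 Moment bounds

Completing the square gives
$$N\mathbb E\{q^2(Z);Z\le y\}=\Phi(y-2\tau)/\Phi(L-2\tau).\tag{B.1}$$
For $t\le0\le y$, one has $\Phi(t-y)\le e^{-y^2/2}\Phi(t)$. Also $\Phi(z-2\tau)\ge\Phi(L-2\tau)/2$. Hence
$$N\mathbb E\{q^2(Z);Z\le z-y\}\le e^{-y^2/2},\qquad N\mathbb E\{q^2(Z);z-1<Z\le z\}\ge c.\tag{B.2}$$
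Mills' ratio gives
$$q^2(L)\sim\frac{\varphi(L-2\tau)}{L\,\Phi(L-2\tau)}\to\Big(\frac2\alpha-1\Big)_+,\qquad s^2\ge Ne^{3\tau^2/2},\tag{B.3}$$
where the last inequality uses $\alpha>1$. Since $N\mathbb P(Z>L+y)\le e^{-Ly}$, we have, for $0<p<\alpha$ and $y\ge0$,
$$N\mathbb E\{q^p(Z);Z>L+y\}\le Cq^p(L)e^{-(L-p\tau)y}.\tag{B.4}$$

We next change the basis of the local linear fit. Put $w_j=(W_j-x)/\sigma+iZ_j$, so that $u_j=\tau w_j$, and define
$$v(w)=\Big(\frac12+\frac w{2iz},\ \frac12-\frac w{2iz}\Big)^\top,\qquad \mathbf e=v(0),$$
$$\mathbf S=\sum_jK(\tau w_j)v(w_j)v(w_j)^\top,\qquad\mathbf T=\sum_jY_jK(\tau w_j)v(w_j).$$
Then $F=\mathbf e^\top\mathbf S^{-1}\mathbf T$. Transposes involve no conjugation. Let $\zeta_j$ be the $j$th summand of $(\mathbf S,\mathbf T)/s$. By (A.1),
$$\|\zeta\|\le Ce^{\tau|Z|}/s\le Cz^{2\kappa+2}q(|Z|),\qquad \|\zeta\|\le Cq(|Z|)\ \text{ if }|Z|\ge z/2.\tag{B.5}$$

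Fix $1<p<\beta$. By (B.1)–(B.5), both $N\mathbb E(\|\zeta\|^2;|Z|\le L)$ and $N\mathbb E(\|\zeta\|^p;|Z|>L)$ are bounded. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_j\xi_j|^p\le2\sum_j\mathbb E|\xi_j|^p$ for independent centered real variables and $1\le p\le2$. Apply it to the part with $|Z|>L$, and use variances for the other part. For $N=n$ and any index set $I$, this gives
$$\mathbb E\Big\|\sum_{j\in I}(\zeta_j-\mathbb E\zeta_j)\Big\|^p\le C.\tag{B.6}$$

### B.2 Convergence in distribution

Let $\varrho(y)=e^{iy}-1-iy$. For a constant $\gamma>0$, let $(A_+,A_+')$ and $(A_-,A_-')$ be independent pairs with
$$\mathbb E\exp\{i\operatorname{Re}(tA_\pm+t'A'_\pm)\}=\exp\{-\gamma\,\mathbb E|t+t'Y|^\beta\},\qquad t,t'\in\mathbb C.\tag{B.7}$$
Write $\Delta_\infty=(\operatorname{diag}(A_+,A_-),(A'_+,A'_-)^\top)$.

**Lemma B.1.** *There is a constant $\gamma$, equal to $1/4$ if $\alpha\ge2$, for which the following hold.*

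*(i) For every real-linear functional $\chi$, $\exp[N\mathbb E\varrho\{\chi(\zeta)\}]\to\mathbb Ee^{i\chi(\Delta_\infty)}$.*

*(ii) If $N=n$, the centered sums $\Delta_b=\sum_j(\zeta_{j,b}-\mathbb E\zeta_{j,b})$, $b=1,2$, converge jointly to independent copies of $\Delta_\infty$.*

*(iii) $\mathbb E(A'_\pm\mid A_+,A_-)=\bar rA_\pm$.*

*Proof.* (i) We have $|\varrho(y)|\le C\min(y^2,|y|)$. The region $\big||Z|-z\big|>\sqrt z$ contributes $o(1)$ to $N\mathbb E\min(\|\zeta\|^2,\|\zeta\|)$, by (B.5) and the following bounds.

- For $|Z|<z-\sqrt z$, (B.2) gives $Cz^{4\kappa+4}e^{-z/2}$.
- The range $z+\sqrt z<|Z|\le L$ is empty unless $z=2\tau$, and then (B.1) gives $C\Phi(-\sqrt z)$.
- For $|Z|>\max(L,z+\sqrt z)$, use (B.4). If $\alpha\ge2$, then $q(L)\to0$. If $\alpha<2$, then $z=L$ and we take $y=\sqrt z$.

The same bounds hold with $q(|Z|)$ in place of $\|\zeta\|$. The event $|\operatorname{Re}w|>\sqrt z$ is independent of $Z$ and has vanishing probability, so it is also negligible.

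On the rest of the sample space, $v(w)$ tends uniformly to $(1,0)^\top$ or $(0,1)^\top$, according to the sign of $Z$. By (A.1),
$$\chi(\zeta)=q(|Z|)\{\eta_\pm+o(1)\},\qquad\eta_\pm=\operatorname{Re}\{\varepsilon e^{\mp i(W-x)/h}(t_\pm+t'_\pm Y)\},$$
where $t_\pm,t'_\pm$ are the coefficients of $\chi$ on the diagonal entries and the vector entries. The variables $\eta_\pm$ are bounded and independent of $Z$. Since $\mathbb Ee^{ikU/h}\to0$ for integers $k\ne0$, the phase is asymptotically uniform and independent of $Y$.

Consider the measures $\pi_N(dy)=N\min(y^2,y)\,\mathbb P\{q(Z)\in dy\}$ on $[0,\infty)$. If $\alpha\ge2$, then (B.1), (B.3) and (B.4) show that $\pi_N$ tends weakly to a unit mass at zero. If $\alpha<2$, then, for each $t>0$,
$$N\mathbb P\{q(Z)>tq(L)\}\to t^{-\alpha},\qquad N\mathbb E\{q^2(Z);q(Z)\le tq(L)\}\to t^{2-\alpha}.$$
With (B.4), this shows that $\pi_N$ tends weakly to a positive multiple of $\min(y^2,y)y^{-1-\alpha}dy$.

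For bounded $\eta$, the function $\varrho(y\eta)/\min(y^2,y)$ is bounded, continuous and uniformly Lipschitz in $\eta$, with value $-\eta^2/2$ at $y=0$. We may therefore pass to the limit. By symmetry of the phase and scaling in $y$, the two signs contribute $-\gamma\mathbb E|t_\pm+t'_\pm Y|^\beta$, with $\gamma=1/4$ when $\alpha\ge2$.

(ii) Let $y_b=\chi_b(\zeta_{1,b})$. Then
$$|\varrho(y_1+y_2)-\varrho(y_1)-\varrho(y_2)|=|(e^{iy_1}-1)(e^{iy_2}-1)|\le|y_1y_2|.$$
By (B.5), both $n\mathbb E|y_1y_2|$ and $n(\mathbb E|y_b|)^2$ are at most $Cne^{\tau^2}/s^2$, which tends to zero by (B.3). The logarithm of the joint characteristic function is thus $n\mathbb E\varrho(y_1)+n\mathbb E\varrho(y_2)+o(1)$, and (i) applies.

(iii) The limit is integrable because it is stable with index $\beta>1$. The characteristic function of $(A_+,A'_+-\bar rA_+)$ is $\exp\{-\gamma\mathbb E|t+t'(Y-\bar r)|^\beta\}$. Its gradient in $t'$ vanishes at $t'=0$ for every $t$. Hence $\mathbb E(A'_+-\bar rA_+\mid A_+)=0$, and likewise for the other pair. ∎

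## Appendix C: Inverse moments of the local design matrix

Keep the setting of Appendix B, with $N=n$. The next proof uses the splitting device of Nummelin (1978), followed by a resolvent estimate in the style of Aizenman and Molchanov (1993).

**Lemma C.1.** *Let $|I|\ge n/3$, and let $\mathbf S_I$ be the part of $\mathbf S$ indexed by $I$. There is an event $\mathcal E_I$, determined by $(w_j)_{j\in I}$ and independent auxiliary variables, with $\mathbb P(\mathcal E_I^c)\le C\exp(-ce^{c\tau})$, such that*
$$\mathbb E\{\|s(Q+\mathbf S_I)^{-1}\|^p;\ \mathcal E_I\}\le C_p\qquad(0<p<2)$$
*uniformly over nonrandom complex symmetric matrices $Q$.*

*Proof.* **Step 1: forming triples.** Consider the rectangles
$$[0,1]+i[z-1,z],\qquad[2,3]+i[z-1,z],\qquad[0,1]-i[z-1,z].$$
Cut them into squares of side $1/M$, where $M=\lceil\tau\rceil$. For $0\le\nu<M$, row $\nu$ consists of the squares with $z-(\nu+1)/M<|\operatorname{Im}w|\le z-\nu/M$. Put
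$$n_\nu=n\varphi(z-\nu/M)/M,\qquad q_\nu=q(z-\nu/M).$$
The density of $W$ is continuous and positive, and $z/M$ is bounded. Hence the density of $w$ varies by a bounded factor on each square, and row $\nu$ of each rectangle contains at least $cn_\nu$ of the points $(w_j)_{j\in I}$ in expectation. From $n\varphi(z)\ge n\varphi(L)\ge L$ and (B.2),
$$n_\nu\ge ce^{c\nu},\qquad\sum_\nu n_\nu q_\nu^2\ge c,\qquad n_\nu q_\nu^2\le Cn_{\nu+1}q_{\nu+1}^2.\tag{C.1}$$

Condition on the square containing each point, and on the values of the points outside the rectangles. The points remain independent. In each row, use a fixed rule to form as many disjoint triples as possible, with one point from each rectangle.

**Step 2: each triple has a uniform component.** Give a symmetric matrix $R$ the coordinates $(R_{11},R_{22},2izR_{12})$. For bounded $t$, the coordinates of $v(w)v(w)^\top$ are
$$(1,0,-t)+O(1/z)\ \text{ at }w=iz+t,\qquad(0,1,t)+O(1/z)\ \text{ at }w=-iz+t.$$
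Take a triple in row $\nu$ whose squares have centers $o_1,o_2,o_3$. Write its points as $o_k+\xi_k/\tau$. The conditional density of $\xi\in\mathbb C^3$ is at least $c$ on the polydisc $\mathcal D=\{\max_k|\xi_k|<1/4\}$.

The triple contributes $q_\nu\Gamma(\xi)$ to the coordinates of $\mathbf S_I/s$, where $\Gamma$ is holomorphic. By (A.1), uniformly over $\mathcal D$ and over triples,
$$\Gamma(\xi)=\gamma_1e^{-i\xi_1}(1,0,iz-o_1)+\gamma_2e^{-i\xi_2}(1,0,iz-o_2)+\gamma_3e^{i\xi_3}(0,1,iz+o_3)+o(1),$$
with $c\le|\gamma_k|\le C$. The three displayed vectors are bounded, and their determinant has modulus $|o_1-o_2|\ge1$.

Cauchy's estimates now give $|\det\Gamma'(0)|\ge c$ and bounded first and second derivatives on $\mathcal D/2$. By the inverse function theorem, $\Gamma(\mathcal D/2)$ contains a polydisc of fixed radius $\delta$ about $\Gamma(0)$. Since the Jacobian is bounded, the law of $\Gamma(\xi)$ dominates a fixed multiple $\delta'>0$ of the uniform law on that polydisc.

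Using auxiliary variables, we can thus mark the triples independently, each with probability $\delta'$, so that a marked triple contributes $q_\nu\{\Gamma(0)+\delta\eta\}$. Here the three coordinates of $\eta$ are independent and uniform on the unit disc.

**Step 3: there are enough marked triples.** Let $k_\nu$ be their number in row $\nu$, and put $V=\sum_\nu k_\nu q_\nu^2$. Binomial tail bounds give $\mathbb P(k_\nu\le c_0n_\nu)\le Ce^{-cn_\nu}$ for some $c_0>0$. Let $\nu_0$ be one plus the last $\nu$ with $k_\nu\le c_0n_\nu$, or zero if there is none. By (C.1),
$$\mathbb P(\nu_0>\nu)\le C\exp(-ce^{c\nu}).$$
The event $\mathcal E_I=\{\nu_0<M\}$ therefore has the stated probability. On it, (C.1) gives
$$V\ge c_0\sum_{\nu\ge\nu_0}n_\nu q_\nu^2\ge cC^{-\nu_0}.$$
It follows that $\mathbb E(V^{-p/2};\mathcal E_I)\le C$.

**Step 4: inversion.** Condition further on the marks and on all points outside marked triples. The three entries $R_{11},R_{22},R_{12}$ of $R=(Q+\mathbf S_I)/s$ are now independent. Each diagonal entry is a constant plus $\delta\sum_ka_k\eta_k$, with $\sum_ka_k^2=V$ and $\eta_k$ independent and uniform on the disc.

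Such a sum has density at most $C/V$. This is immediate if some $a_k^2\ge V/4$. Otherwise, use the bound $(1+c|t|^2)^{-3/4}$ on the modulus of the characteristic function $2J_1(|t|)/|t|$ of $\eta_k$. Concavity of the logarithm bounds the product by $(1+cV|t|^2)^{-3}$, and Fourier inversion proves the claim.

Hence $\mathbb E|R_{kk}-y|^{-p}\le C_pV^{-p/2}$, conditionally and uniformly in $y\in\mathbb C$. Now
$$(R^{-1})_{11}=\frac1{R_{11}-R_{12}^2/R_{22}},\qquad\det R=R_{22}\Big(R_{11}-\frac{R_{12}^2}{R_{22}}\Big).$$
Integrating first over $R_{11}$ and then over $R_{22}$ bounds both $\mathbb E|(R^{-1})_{11}|^p$ and $\mathbb E|\det R|^{-p/2}$ by $CV^{-p/2}$. The entry $(R^{-1})_{22}$ is treated in the same way. The identity
$$(R^{-1})_{12}^2=(R^{-1})_{11}(R^{-1})_{22}-1/\det R$$
handles the remaining entry. Step 3 completes the proof. ∎

## Appendix D: Proofs of Theorems 3.1 and 3.2

Take $N=n$ and $d=2\tau-L$. It suffices to prove each assertion along a further subsequence of any subsequence. By Condition H, we may assume that $L/\tau\to\alpha\in(1,\infty]$, that $\lambda_n\to\lambda\in[0,\infty]$, and that $d$ converges in $[-\infty,\infty]$.

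Suppose first that $\alpha=\infty$, so that $\tau^2=o(\log n)$ and $\lambda=\infty$. By the Marcinkiewicz–Zygmund inequality, each centered sum in (1) has $p$th absolute moment at most $C_pn^{p/2}e^{p^2\tau^2/2}=n^{p/2+o(1)}$, for every $p\ge2$. Take $p$ large. A union bound shows that all $5B$ sums are within $n^{3/4}=o(nh^3)$ of their means, with probability tending to one. The argument of Lemma A.1 then applies uniformly in $b$ and gives (3) and (4).

From now on $\alpha<\infty$, so $z\asymp\tau\asymp1/h\asymp\sqrt{\log n}$.

### D.1 Signal and noise

Let $\Lambda=\mathbb ES_0/s$. Then
$$\Lambda/\lambda_n\sim(z/2\tau)^{\kappa+1}\{2\Phi(-d)\}^{-1/2}.\tag{D.1}$$
Since $\log n=L^2/2+O(\log\tau)$,
$$\log\lambda_n=-d(L+2\tau)/4+O(\log\tau),\qquad\log\Lambda=\log\lambda_n+d_+^2/4+O(\log\tau).$$
If $d\to0$, then $\Lambda/\lambda_n\to1$. If $d$ has a negative limit, both quantities tend to infinity. If it has a positive limit, then $\log\Lambda=-dL/2+O(\log\tau)$ and both tend to zero. Thus $\Lambda\to\lambda$ in all cases. Moreover, $\lambda>0$ implies $\alpha\ge2$.

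Write $\Delta=(\Delta_S,\Delta_T)=(\mathbf S-\mathbb E\mathbf S,\mathbf T-\mathbb E\mathbf T)/s$ and $G=s\|\mathbf S^{-1}\|$. Split the sample into halves $I_1,I_2$, and put $\mathcal E=\mathcal E_{I_1}\cap\mathcal E_{I_2}$. Then
$$\mathbb E\{G^{p'}(1+\|\Delta\|)^p;\mathcal E\}\le C\qquad(0<p'<2,\ 1<p<\beta).\tag{D.2}$$
To see this, split $\Delta$ into its two halves. For each half, condition on its observations, apply Lemma C.1 to the other half, and then use (B.6).

Construct $\mathcal E_b$ in this way for each draw, with independent auxiliary variables. Since $B$ is polynomial in $n$, all the $\mathcal E_b$ occur with probability tending to one.

The basis $v(w)$ is a fixed invertible transformation of $(1,w/z)^\top$. In the latter basis, (A.2) shows that the diagonal entries of $\mathbb E\mathbf S/(nh)$ have exact orders $1$ and $z^{-4}$. Its off-diagonal entry and the second entry of $\mathbb E\mathbf T/(nh)$ are $O(z^{-3})$. With $\theta^\circ=(\mathbb E\mathbf S)^{-1}\mathbb E\mathbf T$, it follows that
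$$\mathbb E\mathbf S=(\mathbb ES_0)\mathbf e\mathbf e^\top+O(nhz^{-3}),\qquad\mathbb E\mathbf T=(\mathbb ET_0)\mathbf e+O(nhz^{-3}),\tag{D.3}$$
$$\|\mathbf e^\top(\mathbb E\mathbf S)^{-1}\|\le Cz/(nh),\qquad\|\theta^\circ\|\le Cz.\tag{D.4}$$
Passing to a further subsequence, we distinguish two cases.

### D.2 The case $\Lambda\ge z^{5/2}$

Here $\lambda=\infty$ and $\beta=2$. We have
$$F-F^\circ=s\mathbf e^\top\mathbf S^{-1}(\Delta_T-\Delta_S\theta^\circ),\qquad\mathbf S^{-1}=(\mathbb E\mathbf S)^{-1}(\mathbf I-s\Delta_S\mathbf S^{-1}).$$
The second identity and (D.4) give
$$s\|\mathbf e^\top\mathbf S^{-1}\|\le C\min\Big\{G,\ \frac z\Lambda(1+G\|\Delta\|)\Big\}\le\frac{Cz}\Lambda+CG\Big(\frac{z\|\Delta\|}\Lambda\Big)^{3/4}.$$
By (B.6) and (D.2) with $p'=1$ and $p=7/4$,
$$\mathbb E(|F-F^\circ|;\mathcal E)\le Cz^{7/4}\Lambda^{-3/4}.\tag{D.5}$$
This is $O(z^{-1/8})$. Averaging over $b$ proves (3) in this case.

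Under the hypothesis of Theorem 3.2, $e^{\tau^2}\le\sqrt n$. Then (D.1) gives $\Lambda\ge c\lambda_n\ge cz^{2\kappa+1}\ge cz^7$. The bound (D.5) is now $O(z^{-7/2})=o(h^2)$. Lemma A.1 proves Theorem 3.2.

### D.3 The case $\Lambda<z^{5/2}$

The remainders in (D.3) are now $o(s)$. Put $r_h=\mathbb ET_0/\mathbb ES_0$, which tends to $r(x)$. Then
$$\mathbf S/s=\Lambda\mathbf e\mathbf e^\top+\tilde\Delta_S,\qquad\mathbf T/s=\Lambda r_h\mathbf e+\tilde\Delta_T,$$
where $\tilde\Delta-\Delta$ is nonrandom and tends to zero. Since $\mathbf e^\top\mathbf 1=1$ for $\mathbf 1=(1,1)^\top$,
$$F-r_h=s\mathbf e^\top\mathbf S^{-1}(\tilde\Delta_T-r_h\tilde\Delta_S\mathbf 1).$$
By (D.2), for some $p>1$,
$$\mathbb E(|F|^p;\mathcal E)\le C.\tag{D.6}$$

We claim that $(F_1,F_2)$ converges in distribution to two independent copies of a variable $F_\infty$ with
$$\mathbb EF_\infty=\bar r+\{r(x)-\bar r\}\Psi(\lambda).\tag{D.7}$$

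If $\lambda=\infty$, use the identity $\Lambda\mathbf e\mathbf e^\top(s\mathbf S^{-1})=\mathbf I-\tilde\Delta_S(s\mathbf S^{-1})$. It gives $s\mathbf e^\top\mathbf S^{-1}=O_p(1/\Lambda)$, so the claim holds with $F_\infty=r(x)$.

If $\lambda<\infty$, Lemma B.1(ii) gives the convergence, with
$$F_\infty=\mathbf e^\top\mathbf S_\infty^{-1}\{\lambda r(x)\mathbf e+(A'_+,A'_-)^\top\},\qquad\mathbf S_\infty=\lambda\mathbf e\mathbf e^\top+\operatorname{diag}(A_+,A_-).$$
The matrix $\mathbf S_\infty$ is almost surely invertible because $(A_+,A_-)$ has a density. The limit is integrable by (D.6). Let $H=(1/A_++1/A_-)/4$. Lemma B.1(iii) and the Sherman–Morrison formula give
$$\mathbb E(F_\infty\mid A_+,A_-)=\bar r+\{r(x)-\bar r\}\lambda\,\mathbf e^\top\mathbf S_\infty^{-1}\mathbf e=\bar r+\{r(x)-\bar r\}\frac{\lambda H}{1+\lambda H}.$$
This proves (D.7) for $\lambda=0$. If $\lambda>0$, then $\alpha\ge2$, and $A_\pm$ are standard complex normal by (B.7). Thus $H$ is rotation invariant with a bounded density. Averaging over circles gives
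$$\mathbb E\frac{\lambda H}{1+\lambda H}=\mathbb P(\lambda|H|>1)=\Psi(\lambda),$$
which completes the proof of the claim.

It remains to average over the draws. The variables $\operatorname{Re}F_b\,1_{\mathcal E_b}$ are exchangeable. Clip them to $[-t,t]$. By (D.6), this changes their average by at most $Ct^{1-p}$ in $L^1$. The variance of the clipped average is at most $t^2/B$ plus the absolute covariance of two terms, which tends to zero by the claim. Its mean tends to the mean of the clipped $\operatorname{Re}F_\infty$. Letting $n\to\infty$ and then $t\to\infty$ proves (3).

Part (i) of Theorem 3.1 and the sufficiency in part (ii) follow by continuity. For necessity, suppose $\lambda_n\to\lambda<\infty$ along a subsequence. The limiting vector in (3) has component $\{1-\Psi(\lambda)\}\mathbb E\sin\{\Theta-m(x)\}\ne0$ perpendicular to the direction $m(x)$. Its angle is therefore not $m(x)$. ∎

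## Appendix E: Proof of Theorem 3.3

Here $e^{\tau^2}=n^{1/a^2}$. All three estimators use sums with the same expectations as (1).

(i) The summands for $\hat m_{\rm DK}$ are bounded by $C\mathbb Ee^{\tau|Z|}\le Ce^{\tau^2/2}$. Those for $\hat m_{\rm RW}$ are bounded by
$$C\tau\sup_y\exp\{\tau|y|-(1-\tau^{-2})y^2/2\}\le C\tau e^{\tau^2/2}.$$
The variances of the sums are thus $O(n\tau^2e^{\tau^2})=o(n^2h^6)$, and Lemma A.1 applies.

(ii) Conditioning on the data bounds the variance of each pooled sum by $Cn(e^{\tau^2}+e^{2\tau^2}/B)$. This is $o(n^2h^6)$ when $a^2>2/(1+\omega)$, which gives (4).

Now suppose $a^2<2/(1+\omega)$. Use Appendix B with $N=nB$, so that $\alpha=a\sqrt{2(1+\omega)}\in(1,2)$. By (B.3), $\log s=\tau L+O(\log\tau)$. Since $\log N=L^2/2+O(\log\tau)$, we have $N/s\to0$.

Fix a real-linear functional $\chi$. Let $\bar y_j$ and $\bar\varrho_j$ be the conditional means of $\chi(\zeta_{j,1})$ and $\varrho\{\chi(\zeta_{j,1})\}$ given the data. The bounds in (B.5) depend only on $Z$, so $|\bar y_j|\le Ce^{\tau^2/2}/s$ and $|\bar\varrho_j|\le C/N$. By (B.3), the conditional characteristic function of $\sum_{j,b}\zeta_{j,b}$ at $\chi$ is
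$$\prod_j(1+i\bar y_j+\bar\varrho_j)^B=\exp\Big\{iB\sum_j\bar y_j+B\sum_j\bar\varrho_j+o(1)\Big\}.$$
The variable $B\sum_j\bar y_j$ has mean $O(Nh/s)$ and variance at most $C(N/s)^2e^{\tau^2}/n$, so it is $o_p(1)$. The variable $B\sum_j\bar\varrho_j$ is an average of $n$ bounded independent terms, so it equals $N\mathbb E\varrho\{\chi(\zeta)\}+o_p(1)$. By Lemma B.1(i), $\sum_{j,b}\zeta_{j,b}$ converges in distribution to $\Delta_\infty$.

Taking real parts of the five sums is equivalent, in (2), to adding the conjugate points $\bar w_{j,b}$. Conjugating $w$ conjugates and interchanges the two entries of $v(w)$. The pooled fit therefore converges in distribution to
$$\operatorname{Re}\frac{A'_++\overline{A'_-}}{A_++\overline{A_-}},$$
whose conditional mean given $(A_+,A_-)$ is $\bar r$, by Lemma B.1(iii).

In particular, the fits for $\sin\Theta$ and $\cos\Theta$ are bounded in probability. If $\hat m_{\rm P}(x)$ were consistent, linearity in $Y$ would force the fit for $Y=\sin\{\Theta-m(x)\}$ to tend to zero in probability. This would give $\mathbb E\sin\{\Theta-m(x)\}=0$, contrary to the hypothesis. ∎
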